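\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newcommand{\dif}{\mathrm{d}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A short proof of geometric ergodicity of the mixed preconditioned Crank-Nicolson algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kamatani proved that the mixed preconditioned Crank-Nicolson (MpCN) algorithm is geometrically ergodic for a class of heavy-tailed targets and for a class of light-tailed targets. We give one elementary argument for both classes. In the tails we keep only the moves into a single spherical shell. These moves are always accepted, and a spectral gap follows from Jensen's inequality. No ergodic theorem for Markov chains is used. The proof also covers heavy tails that are not spherically symmetric.
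\end{abstract}

\section{Introduction}

Heavy-tailed target distributions are hard for Markov chain Monte Carlo. The random-walk Metropolis algorithm cannot be geometrically ergodic unless the target has an exponential moment (\citet{JT}). The mixed preconditioned Crank-Nicolson (MpCN) algorithm of \citet{K18} escapes this restriction, because the size of its steps is proportional to the distance from the origin. The purpose of this paper is to give a simpler proof of the following result, which is Theorem 1 of \citet{K17}. As in that paper, $d\ge 2$. The kernel is defined in Section \ref{sec:density}, and geometric ergodicity in Section \ref{sec:ergodicity}.

\begin{theorem}[\citet{K17}]\label{thm:main}
Let $\Pi(\dif x)=\pi(x)\dif x$ be a probability measure on $\mathbb{R}^d$ whose density is continuous and strictly positive. If $\pi$ belongs to one of the two classes below, then the MpCN kernel with target $\Pi$ is geometrically ergodic.
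\begin{description}
\item[Heavy-tailed class] There are $\alpha>d$ and a positive function $a$ such that
\begin{align*}
\lim_{r\to\infty}\frac{\pi(rx)}{a(r)}=\|x\|^{-\alpha}\quad\text{locally uniformly in }x\neq0.
\end{align*}
\item[Light-tailed class] The density is differentiable, $\pi(rsx)/\pi(rx)\to0$ as $r\to\infty$ for every $x\neq 0$ and $s>1$, and the following curvature condition holds:
\begin{align}\label{eq:curvature}
\limsup_{\|x\|\to\infty}\left\langle\frac{x}{\|x\|},\frac{\nabla\log\pi(x)}{\|\nabla\log\pi(x)\|}\right\rangle<0.
\end{align}
\end{description}
\end{theorem}

In the original statement $a(r)$ is the value of $\pi$ along a fixed ray. This choice plays no role here.

The original proof checks a drift condition for $q^{-s}$, where $q(x)\propto\|x\|^d\pi(x)$ and $0<s<1$, and then applies the geometric ergodic theorem of \citet{MT}. Its main task is to control the accepted moves that decrease $q$. At the origin and in a heavy tail, it finds the limit law of the acceptance ratio and obtains a cancellation from the symmetry of the logarithmic radial step. In a light tail, it proves an anti-concentration estimate for the logarithm of the acceptance ratio, adapts the cone construction of \citet{JH}, and transfers the resulting bound from $\pi$ to $q$. The later study of matrix spaces by \citet{BK} also works with such drift functions. The spectral gap results of \citet{KR} require a proposal with an invariant probability measure, which the MpCN proposal lacks. We know of no other proof of Theorem \ref{thm:main}.

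We do not estimate the unfavorable moves at all. Every move contributes a nonnegative amount to the Dirichlet form, so in bounding the spectral gap from below we may discard any moves we like. From a point $x$ in the tail we keep only the moves into one shell, on which $q\ge 2q(x)$. The limit laws, the cancellation, the anti-concentration estimate and the Meyn--Tweedie theorem all become unnecessary. The two classes differ only in the few lines that locate the shell. Spherical symmetry of the heavy tail is no longer needed either; the non-symmetric case was left open in Section 3.2 of \citet{K17}.

The general tools are classical, and we prove what we use. Comparison of Dirichlet forms is developed in \citet{DSC}, and we treat the bottom of the spectrum with the quadratic form used by \citet{DS}. Our tail estimate is of Hardy type; see \citet{Miclo} for birth and death chains. The equivalence of a spectral gap and geometric ergodicity for reversible kernels is due to \citet{RR} and \citet{RT}. The spiral in Section \ref{sec:rapid} is a global variant of the cone of \citet{JH}.

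Section \ref{sec:mpcn} writes down the kernel and introduces the shell property. Section \ref{sec:ergodicity} shows that this property implies geometric ergodicity, and verifies it for each class.

Throughout, $\pi$ is a continuous and strictly positive probability density on $\mathbb{R}^d$. The state space is $E=\mathbb{R}^d\setminus\{0\}$, since the proposal is not defined at the origin. The unit sphere is $S^{d-1}$. We write $\Pi(f)=\int f\dif\Pi$ and $\|f\|_2=\Pi(f^2)^{1/2}$, and $Pf(x)=\int P(x,\dif y)f(y)$ for a kernel $P$.

\section{The MpCN kernel}\label{sec:mpcn}

\subsection{Density of the reversible proposal}\label{sec:density}

A \textbf{shell} is a set $\{x;\ r\le\|x\|\le2r\}$ with $r>0$. All shells have the same mass under $\|x\|^{-d}\dif x$. Let $\mu$ be the multiple of this measure that gives them mass one, and put
\begin{align*}
q(x)=\frac{\dif\Pi}{\dif\mu}(x)\propto\|x\|^d\pi(x).
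\end{align*}

Fix $\rho\in[0,1)$. From $x\in E$, the MpCN algorithm draws $\tau$ from the Gamma distribution with shape $d/2$ and rate $\|x\|^2/2$, and proposes a normal vector $y$ with mean $\rho^{1/2}x$ and covariance $(1-\rho)\tau^{-1}I_d$. Up to a constant, the Lebesgue density of $y$ is
\begin{align*}
\|x\|^d\int_0^\infty\tau^{d-1}\exp\left\{-\frac{\tau}{2}\left(\|x\|^2+\frac{\|y-\rho^{1/2}x\|^2}{1-\rho}\right)\right\}\dif\tau.
\end{align*}
Evaluating the Gamma integral, as in Lemma 3.1 of \citet{BK}, we find that the proposal kernel is $k(x,y)\mu(\dif y)$ with
\begin{align*}
k(x,y)=c_{d,\rho}\left(\frac{\|x\|}{\|y\|}+\frac{\|y\|}{\|x\|}-2\rho^{1/2}\frac{\langle x,y\rangle}{\|x\|\|y\|}\right)^{-d}.
\end{align*}
We need only three features of this formula: $k$ is symmetric, it is bounded, and it is bounded away from zero when $\|x\|/\|y\|$ ranges over a compact subset of $(0,\infty)$.

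The proposal is accepted with probability $\min\{1,q(y)/q(x)\}$. So the \textbf{MpCN kernel} is
\begin{align}\label{eq:kernel}
P(x,\dif y)=\frac{k(x,y)}{\max\{q(x),q(y)\}}\Pi(\dif y)+P(x,\{x\})\delta_x(\dif y).
\end{align}
The fraction is symmetric in $x$ and $y$. Hence $P$ is $\Pi$-reversible, that is, self-adjoint on $L^2(\Pi)$.

\subsection{Shell property}\label{sec:shell}

Given $K>2$, we attach to each $x\in E$ the shell
\begin{align*}
S(x)=\begin{cases}
\{y;\ K\le\|x\|/\|y\|\le2K\}&\text{if }\|x\|\ge1,\\
\{y;\ K\le\|y\|/\|x\|\le2K\}&\text{if }\|x\|<1.
\end{cases}
\end{align*}

\begin{definition}
The density $\pi$ has the \textbf{shell property} if, for some $K>2$ and all sufficiently large $\|x\|$,
\begin{align}\label{eq:shell}
q(y)\ge2q(x)\quad\text{for every }y\in S(x).
\end{align}
\end{definition}

Suppose that $\pi$ has this property. Then (\ref{eq:shell}) holds for all sufficiently small $\|x\|$ as well. Indeed, in that case $q(y)/q(x)\ge K^d\pi(y)/\pi(x)$, and $\pi(y)/\pi(x)\to1$ uniformly in $y\in S(x)$ as $x\to0$. We can therefore fix $M>2K$ so large that (\ref{eq:shell}) holds for every $x$ outside
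\begin{align*}
C=\{x;\ M^{-1}\le\|x\|\le M\},
\end{align*}
and $\Pi(C)\ge4/5$. The moves that we keep are those of the transition kernel
\begin{align*}
G(x,\dif y)=\begin{cases}
1_C(y)\Pi(\dif y)/\Pi(C)&\text{if }x\in C,\\
1_{S(x)}(y)\mu(\dif y)&\text{if }x\notin C.
\end{cases}
\end{align*}
This kernel need not preserve $\Pi$.

\begin{lemma}\label{lem:G}
Assume the shell property. Then $P\ge\eta G$ for some $\eta\in(0,1)$. Moreover, $\|Gf\|_2\le\frac78\|f\|_2$ whenever $f\in L^2(\Pi)$ has mean zero or vanishes on $C$.
\end{lemma}

\begin{proof}
On the compact set $C\times C$, the fraction in (\ref{eq:kernel}) is bounded away from zero. For $x\notin C$ and $y\in S(x)$, the proposal $y$ is always accepted by (\ref{eq:shell}), and $k(x,y)$ is bounded away from zero. This gives $P\ge\eta G$.

If $\Pi(f)=0$, then $\int_Cf\dif\Pi=-\int_{C^c}f\dif\Pi$, and by the Cauchy--Schwarz inequality
\begin{align*}
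\int_C(Gf)^2\dif\Pi=\frac{(\int_Cf\dif\Pi)^2}{\Pi(C)}\le\frac{\Pi(C^c)}{\Pi(C)}\|f\|_2^2\le\frac14\|f\|_2^2.
\end{align*}
If $f$ vanishes on $C$, this integral is zero. Next, since $M>2K$, any $x\notin C$ and $y\in S(x)$ lie on the same side of $S^{d-1}$. So for fixed $y$ the set $\{x\notin C;\ y\in S(x)\}$ is contained in one shell, and has $\mu$-mass at most one. Using Jensen's inequality, then (\ref{eq:shell}), and then integrating in $x$ first, we get
\begin{align*}
\int_{C^c}(Gf)^2\dif\Pi
&\le\int_{C^c}\int_{S(x)}q(x)f(y)^2\mu(\dif y)\mu(\dif x)\\
&\le\frac12\int_E q(y)f(y)^2\mu(\dif y)=\frac12\|f\|_2^2.
\end{align*}
Finally, $\frac14+\frac12\le(\frac78)^2$.
\end{proof}

\section{Ergodicity}\label{sec:ergodicity}

We call $P$ \textbf{geometrically ergodic} if there are a $\Pi$-integrable function $V:E\to[1,\infty)$ and constants $c<\infty$ and $\gamma\in(0,1)$ such that
\begin{align}\label{eq:ge}
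\sup_{|g|\le V}|P^ng(x)-\Pi(g)|\le c\gamma^nV(x)\quad(x\in E,\ n\ge0).
\end{align}
This is the definition in \citet{K17}, except that we do not allow $V$ to be infinite on a null subset of $E$.

\subsection{Sufficient condition for ergodicity}\label{sec:sufficient}

We first obtain a spectral gap. Put $Tf=1_{C^c}Pf$ and $\lambda=1-\eta/128$.

\begin{lemma}\label{lem:gap}
Assume the shell property, and let $f\in L^2(\Pi)$. If $\Pi(f)=0$, then $\|Pf\|_2\le\lambda\|f\|_2$. If $f$ vanishes on $C$, then $\|Tf\|_2\le\lambda\|f\|_2$.
\end{lemma}

\begin{proof}
In both cases and for either sign, Lemma \ref{lem:G} and Jensen's inequality give
\begin{align*}
2\|f\|_2^2\pm2\Pi(fPf)
&=\iint(f(x)\pm f(y))^2\Pi(\dif x)P(x,\dif y)\\
&\ge\eta\iint(f(x)\pm f(y))^2\Pi(\dif x)G(x,\dif y)\\
&\ge\eta\|f\pm Gf\|_2^2\ge\frac{\eta}{64}\|f\|_2^2.
\end{align*}
Thus $|\Pi(fPf)|\le\lambda\|f\|_2^2$. Now $P$ is a self-adjoint operator on the functions of mean zero, and $T$ is a self-adjoint operator on the functions vanishing on $C$. Each has the quadratic form $\Pi(fPf)$, so each has norm at most $\lambda$.
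\end{proof}

The passage from a spectral gap to geometric ergodicity is standard up to a null set of starting points. We give a direct argument, which loses no starting point. The function $V$ in it is the usual one built from the hitting time of $C$ (Chapter 15 of \citet{MT}).

\begin{proposition}\label{pro:ge}
If $\pi$ has the shell property, then the MpCN kernel is geometrically ergodic.
\end{proposition}

\begin{proof}
Since $P\ge\eta G$ and $G(x,\{x\})=0$, we have $P(x,\{x\})\le1-\eta\le\lambda$. Put $W=(\sup k)/q$, which is finite on $E$ and bounded on $C$. By (\ref{eq:kernel}),
\begin{align}\label{eq:onestep}
Ph\le\lambda h+W\|h\|_2\quad\text{on $E$, for all }h\ge0.
\end{align}
Let $f\in L^2(\Pi)$ be real-valued with $\Pi(f)=0$, so that $\|P^nf\|_2\le\lambda^n\|f\|_2$. Taking $h=|P^nf|$, we obtain by induction
\begin{align}\label{eq:pointwise}
|P^nf|\le\lambda^n|f|+n\lambda^{n-1}W\|f\|_2\quad\text{on }E.
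\end{align}
For $f=1_A-\Pi(A)$, this is already geometric convergence in total variation from every point.

For the weighted form (\ref{eq:ge}), fix $\gamma\in(\lambda,1)$ and let $V=\sum_{n\ge0}\gamma^{-n}T^n1$. Since $T1=1_{C^c}$ has norm at most $5^{-1/2}\le\lambda$, Lemma \ref{lem:gap} gives $\|T^n1\|_2\le\lambda^n$. Then (\ref{eq:onestep}) gives $T^n1\le\lambda^n+n\lambda^{n-1}W$ as before. So $V$ belongs to $L^2(\Pi)$ and is finite everywhere. From $V=1+\gamma^{-1}TV$ we see that $V\ge1$, that $V=1$ on $C$, and that $PV\le\gamma V$ outside $C$.

Let $|g|\le V$ and $f=g-\Pi(g)$. Then $|f|\le2\|V\|_2V$ and $\|f\|_2\le\|V\|_2$. By (\ref{eq:pointwise}) there is a constant $c$, independent of $g$, such that the bound
\begin{align*}
|P^nf|\le c\gamma^nV
\end{align*}
holds on $C$ for every $n$, and on $E$ for $n=0$. If it holds on $E$ for some $n$, then outside $C$ we have $|P^{n+1}f|\le c\gamma^nPV\le c\gamma^{n+1}V$. So it holds on $E$ for every $n$.
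\end{proof}

Theorem \ref{thm:main} does not prescribe $V$. Ours is less explicit than the function $q^{-s}$ of the original proof, but it is bounded by a multiple of $1+1/q$.

\subsection{Ergodicity for regularly varying densities}\label{sec:regular}

The heavy-tailed class is the case $\psi\equiv1$ of the next proposition. A general $\psi$ costs nothing, and admits, for example, Student $t$ distributions with any positive definite scale matrix.

\begin{proposition}\label{pro:heavy}
Let $\alpha>d$, let $a$ be a positive function, and let $\psi$ be positive and continuous on $S^{d-1}$. If $\pi(rx)/a(r)\to\|x\|^{-\alpha}\psi(x/\|x\|)$ locally uniformly on $E$ as $r\to\infty$, then $\pi$ has the shell property.
\end{proposition}

\begin{proof}
Choose $K>2$ with $K^{\alpha-d}\min\psi\ge3\max\psi$. If $r=\|x\|\ge1$ and $y\in S(x)$, then $x/r$ and $y/r$ belong to the compact set $\{z;\ (2K)^{-1}\le\|z\|\le1\}$. Hence, uniformly in $y\in S(x)$ as $\|x\|\to\infty$,
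\begin{equation*}
\frac{q(y)}{q(x)}=\left(\frac{\|x\|}{\|y\|}\right)^{\alpha-d}\frac{\psi(y/\|y\|)}{\psi(x/\|x\|)}+o(1)\ge3+o(1).\qedhere
\end{equation*}
\end{proof}

\subsection{Ergodicity for rapidly varying densities}\label{sec:rapid}

The curvature condition makes $\pi$ decrease along steep logarithmic spirals. This reduces the shell property to the decay of $\pi$ along a single ray.

\begin{proposition}\label{pro:light}
Every density in the light-tailed class has the shell property.
\end{proposition}

\begin{proof}
By (\ref{eq:curvature}), there are $\epsilon,r_0>0$ such that $\langle z/\|z\|,\nabla\pi(z)\rangle\le-\epsilon\|\nabla\pi(z)\|$ for $\|z\|\ge r_0$. Put $L=e^{4/\epsilon}$. We claim that
\begin{align}\label{eq:monotone}
\pi(v)\le\pi(u)\quad\text{whenever }\|u\|\ge r_0\text{ and }\|v\|\ge L\|u\|.
\end{align}
As $d\ge2$, there is a great circle arc $\omega:[0,1]\to S^{d-1}$ from $u/\|u\|$ to $v/\|v\|$ with $\|\omega'\|\le4$. Let $\ell=\log(\|v\|/\|u\|)\ge4/\epsilon$. The spiral $z(t)=e^{\ell t}\|u\|\omega(t)$ runs from $u$ to $v$ within $\{\|z\|\ge r_0\}$, and
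\begin{align*}
\frac{\dif}{\dif t}\pi(z(t))=\|z\|\langle\ell\omega+\omega',\nabla\pi(z)\rangle\le(4-\epsilon\ell)\|z\|\|\nabla\pi(z)\|\le0.
\end{align*}
The mean value theorem gives (\ref{eq:monotone}).

Take $K=2L^2$ and fix $\xi\in S^{d-1}$. For large $\|x\|$ and $y\in S(x)$, put $r=L\|y\|$, so that $\|x\|\ge2Lr$. By (\ref{eq:monotone}), $\pi(y)\ge\pi(r\xi)$ and $\pi(x)\le\pi(2r\xi)$. Therefore
\begin{align*}
\frac{q(y)}{q(x)}\ge(2K)^{-d}\frac{\pi(r\xi)}{\pi(2r\xi)}.
\end{align*}
Since $r\ge\|x\|/(2K)$, the right-hand side tends to infinity as $\|x\|\to\infty$, uniformly in $y\in S(x)$.
\end{proof}

Theorem \ref{thm:main} follows from Propositions \ref{pro:ge}, \ref{pro:heavy} and \ref{pro:light}.

\end{document}
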